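# On Learning Mallows Mixtures: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Chierichetti, Dasgupta, Kumar, and Lattanzi proved that a mixture of Mallows distributions with a common, known parameter can be learned, however many centers it has and wherever they lie. The difficulty is to show that a certain $n!\times n!$ matrix is invertible. We do this by tossing one coin for each pair of items, which turns the quadratic form of the matrix into an average of squares. The same step bounds the least eigenvalue by $(1-e^{-\beta})^{n-1}$ from below, and so gives an explicit sample size.

The theorem also has a version for all distances that embed into $\ell_2^2$. We obtain it by an induction on the number of points, whose step is a single differentiation. Neither proof appeals to a result from the literature.

## 1. INTRODUCTION

The first question about a mixture model is whether the data determine its components. Suppose that voters rank $n$ candidates, and that each voter reports a noisy copy of the ranking favored by his or her faction. We see the ballots but not the factions. There may be very many factions, and two of them may differ by a single swap. Can their rankings still be recovered?

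The standard model for such noise is due to Mallows [9]: the probability of a ballot decays exponentially, at a rate $\beta$, in the number of pairs on which it disagrees with a central ranking. Chierichetti et al. [3, Theorems 6 and 7] showed that recovery is always possible when the components share a known $\beta>0$. They also extended this from permutations to every finite semi-metric space that embeds into $\ell_2^2$. Their proof rests on a cited theorem about entrywise exponentials of positive semidefinite matrices [7, Theorem 7.5.9], which carries most of the difficulty.

### 1.1 Our contributions

We give a short, self-contained proof of this result and of its extension.

For permutations, we view $e^{-\beta\mathbb K(\sigma,\pi)}$ as the probability that $\sigma$ and $\pi$ agree on a random set of pairs. Invertibility follows because a ranking is determined by its $n-1$ consecutive pairs (Theorem 1). One variance computation then gives the learning theorem (Theorem 3). For fixed $\beta$, constant confidence, and weights at least $\eta$, it needs $2^{O(n)}/\eta^2$ samples. The sample size in [3] has a factor $e^{(1+\beta)n^2}$ and also depends on the norm of the inverse matrix, which is not estimated there.

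For the extension, we show that the Gaussian matrix of distinct vectors is positive definite (Theorem 2). After one vector is moved to the origin, differentiating in the scale removes it from the quadratic form, and induction applies. This also covers permutations, though without the explicit bound.

The non-learnability examples of [3] and its results for well-separated centers are independent of this theorem, and we do not revisit them.

### 1.2 Related work

Invertibility of the Mallows matrix predates [3], as Liu and Moitra [8] pointed out. Bożejko and Speicher [2] studied its positivity, and Zagier [18] and Varchenko [16] computed its determinant. A singly exponential eigenvalue bound follows by iterating an operator inequality of Dykema and Nica [5, Lemma 4.1]. With $q=e^{-\beta}$, its base is $\frac1{1-q}\prod_{j\ge1}\frac{1-q^j}{1+q^j}$, which is smaller than our $1-q$. Polynomial-time algorithms are known for two components [1] and for any constant number of them [8, 11]; the latter build on Zagier's formula.

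Two shorter routes are known for permutations. Mania et al. [10] expand the exponential in a series, apply the Schur product theorem, and prove separately that a polynomial kernel of degree $n-1$ is strictly positive definite. The other route, which we regard as folklore, realizes the matrix as a principal submatrix of a Kronecker power of a $2\times2$ matrix; Oh et al. [12] argue in this way for the footrule distance. This is the closest argument to our Theorem 1 and is comparable in length. However, it uses the spectrum of a Kronecker product and yields only $(1-q)^{\binom n2}$. Ours uses only linearity of expectation and yields the optimal exponent $n-1$.

The two ingredients of Theorem 1 are known separately. Random partitions are a familiar source of positive semidefinite kernels [4, 15], and consecutive pairs are used to single out a permutation in [8]. Our observation is that the singleton classes of the partition give strictness and the eigenvalue bound at once.

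For general vectors, the proofs we know have two stages. A Fourier integral or a power series gives semidefiniteness. Strictness then comes from linear independence of exponentials, a Vandermonde determinant, or polynomial interpolation; see [7, 13, 17]. Our induction replaces both stages and needs none of these tools. It is modeled on the classical use of Rolle's theorem for exponential sums in one variable [14, Part V]. FitzGerald and Horn [6] use a related induction on the order of a matrix, together with the Schur product theorem, for entrywise powers. We have not seen either of our two arguments in print.

## 2. PRELIMINARIES

Let $X$ be a finite set with a *semi-metric* $d$, that is, a symmetric non-negative function that vanishes exactly on the diagonal. We call $d$ *embeddable* if it has the form $d(x,y)=\|f(x)-f(y)\|^2$ for some $f:X\to\mathbb R^r$. All vector norms are Euclidean. For $\beta>0$, put

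$$q=e^{-\beta},\qquad A_{x,y}=q^{d(x,y)},\qquad Z_x=\sum_{y\in X}A_{x,y},$$

and let $D$ be the diagonal matrix with entries $Z_x$.

The component with center $x$ outputs $y$ with probability $A_{x,y}/Z_x$. A mixture is specified by a distribution $\mathcal W$ on $X$, whose support is the set of *centers*. A sample is obtained by drawing a center from $\mathcal W$ and then a point from its component. Its distribution is therefore the vector

$$p=AD^{-1}\mathcal W. \tag{1}$$

To *learn* the mixture is to find the set of centers exactly, given $X$, $d$, $\beta$, and independent samples from $p$.

In the *Mallows* case, $X$ is the set $S_n$ of rankings of $n$ items, and $d$ is the Kendall distance $\mathbb K(\sigma,\pi)$, the number of pairs that $\sigma$ and $\pi$ order differently. Build a ranking by inserting the items one at a time, in the order given by $\sigma$. The $i$ possible places for the $i$th item add $0,1,\dots,i-1$ disagreements with $\sigma$. Hence

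$$Z_\sigma=\prod_{i=2}^n(1+q+\dots+q^{i-1})\le(1-q)^{-(n-1)}. \tag{2}$$

## 3. ARBITRARY MIXTURES

We first show that $A$ is positive definite, and then solve (1) using the observed frequencies in place of $p$. A reader interested only in permutations can skip Theorem 2.

### 3.1 Invertibility

**THEOREM 1.** *For every $0<q<1$ and every real vector $c$ indexed by $S_n$,*

$$\sum_{\sigma,\pi\in S_n}c_\sigma c_\pi\,q^{\mathbb K(\sigma,\pi)}\ \ge\ (1-q)^{n-1}\|c\|^2 .$$

PROOF. Mark each pair of items independently with probability $1-q$. Partition $S_n$ into classes, placing two rankings together when they order every marked pair alike. Then $\sigma$ and $\pi$ share a class exactly when none of their disagreements is marked, which has probability $q^{\mathbb K(\sigma,\pi)}$. Therefore

$$\sum_{\sigma,\pi}c_\sigma c_\pi\,q^{\mathbb K(\sigma,\pi)}
=E\Bigg[\sum_{\text{classes }B}\Big(\sum_{\sigma\in B}c_\sigma\Big)^2\Bigg]
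\ge\sum_\sigma c_\sigma^2\,\Pr\big[\{\sigma\}\text{ is a class}\big].$$

With probability $(1-q)^{n-1}$, all the $n-1$ pairs that are consecutive in $\sigma$ are marked. By transitivity, $\sigma$ is then alone in its class. □

Although we do not need this, the exponent cannot be lowered. Start from item 1 and put each of $2,\dots,n$ in turn at the front or at the back. On the resulting $2^{n-1}$ rankings, let $c=\pm1$ according to the parity of the number of front choices, and let $c=0$ elsewhere. The choice for item $j$ decides exactly its $j-1$ comparisons with smaller items. So the quadratic form equals $\|c\|^2\prod_{j=2}^{n}(1-q^{j-1})$, which is of order $(1-q)^{n-1}$ as $q\to1$.

We now turn to arbitrary vectors.

**THEOREM 2.** *If $x_1,\dots,x_m\in\mathbb R^r$ are distinct, then the matrix with entries $e^{-\beta\|x_i-x_j\|^2}$ is positive definite for every $\beta>0$.*

PROOF. Multiplying the $i$th row and the $i$th column by $e^{\beta\|x_i\|^2}$, for each $i$, changes the entries to $e^{2\beta\langle x_i,x_j\rangle}$. So the claim is equivalent to

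$$F(s):=\sum_{i,j\le m}c_ic_j\,e^{s\langle x_i,x_j\rangle}>0\qquad\text{for all }s>0\text{ and all }c\ne0 .$$

We use induction on $m$, the case $m=1$ being clear. The original matrix depends only on distances, so we may assume that $x_m=0$.

If $c_1=\dots=c_{m-1}=0$, then $F(s)=c_m^2>0$. Otherwise some $i<m$ has $c_i\neq0$. Since $x_i\ne x_m=0$, we have $c_ix_{i\ell}\neq0$ for some coordinate $\ell$. Now

$$F'(s)=\sum_{\ell=1}^r\ \sum_{i,j\le m-1}(c_ix_{i\ell})(c_jx_{j\ell})\,e^{s\langle x_i,x_j\rangle}.$$

Each inner sum has the same form as $F$, on $m-1$ points. By induction, for $s>0$ all of them are non-negative and at least one is positive. Hence $F(s)>F(0)=(\sum_i c_i)^2\ge0$. □

An embedding of a semi-metric sends distinct points to distinct vectors. Thus $A$ is positive definite for every embeddable $d$, as well as in the Mallows case. In particular the row-normalized matrix $D^{-1}A$ is non-singular in both settings, which is Theorem 6 of [3].

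### 3.2 Learning the centers

The next statement contains Theorem 7 of [3] and its extension to $\ell_2^2$.

**THEOREM 3.** *Let $d$ be the Kendall distance on $S_n$, or any embeddable semi-metric on a finite set, and let all components share a known $\beta>0$.*

*(a) Every mixture can be learned from $t$ samples with probability $1-o(1)$ as $t\to\infty$. The algorithm needs no information about the number of centers or their weights.*

*(b) In the Mallows case, given a lower bound $\eta>0$ on the non-zero weights, the mixture can be learned with probability at least $1-\delta$ whenever*

$$t\ \ge\ \frac{4}{\delta\,\eta^2\,(1-e^{-\beta})^{4(n-1)}} .$$

PROOF. Let $\lambda$ be the least eigenvalue of $A$, which is positive by Section 3.1, and let $L=\max_x Z_x/\lambda$. Let $\hat p$ be the vector of observed frequencies. For a threshold $\epsilon>0$, the algorithm computes

$$\widehat{\mathcal W}=DA^{-1}\hat p$$

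and outputs $\{x:\widehat{\mathcal W}(x)\ge\epsilon\}$.

By (1), we have $\|\widehat{\mathcal W}-\mathcal W\|=\|DA^{-1}(\hat p-p)\|\le L\|\hat p-p\|$. Also,

$$E\|\hat p-p\|^2=\sum_{y}\frac{p(y)(1-p(y))}{t}\le\frac1t .$$

Markov's inequality now gives

$$\Pr\big[\|\widehat{\mathcal W}-\mathcal W\|\ge\epsilon\big]\le\frac{L^2}{\epsilon^2t}. \tag{3}$$

Outside this event, every weight is estimated with error less than $\epsilon$. If every center has weight at least $2\epsilon$, the output is then exactly the set of centers.

For (a), take $\epsilon=t^{-1/4}$. The condition on the weights holds for all large $t$, and the bound in (3) is $L^2/\sqrt t\to0$.

For (b), take $\epsilon=\eta/2$. Theorem 1 and (2) give $L\le(1-q)^{-2(n-1)}$, so the bound in (3) is at most $\delta$. □

Nothing is lost relative to the sample size stated in [3], even when $\beta$ varies with $n$. That size is of order $(n!\,u)^2e^{(1+\beta)n^2}\eta^{-3}\log n$, where $u=\|N^{-1}\|_\infty$ and $N=D^{-1}A$. In the Mallows case $D$ is a scalar matrix, so $L$ is the spectral norm of $N^{-1}$ and $L\le n!\,u$. With that many samples and $\epsilon=\eta/2$, the bound in (3) is $O(e^{-n^2})$.

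## 4. CONCLUSIONS

The learnability of Mallows mixtures with a common, known parameter comes down to two facts: the unnormalized Mallows probabilities are the probabilities of agreeing on randomly marked pairs, and $n-1$ comparisons determine a ranking. The extension to $\ell_2^2$ costs one derivative.

The algorithm, like that of [3], solves a linear system of order $n!$. It is natural to ask whether random marking can also shorten the analysis of the polynomial-time algorithms for a bounded number of components [8, 11].
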